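# Sharper Upper Limits of AC Huffman Code Length in JPEG Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper limits are derived for the AC code-length of an 8x8 block of 8-bit pixels in JPEG Baseline coding, with an exact DCT and the typical Huffman tables. The best limit obtainable from the total AC energy is determined for an arbitrary quantization table. An integrality property of the DCT then leads below this limit at the finest quantization. For the truncating quantizer, all fourteen limits tabulated by Horie are lowered, by up to 22%. No block needs more than 1128 luminance or 1065 chrominance bits under any quantization table (1131 and 1068 with rounding). An explicit block shows that the first two numbers are within 7% of the maximum code-lengths, compared with 14% previously.

## I. INTRODUCTION

A JPEG Baseline encoder [1] often has to reserve memory before it has seen the image. A digital camera, for example, must size its block buffers and guarantee that a stated number of pictures will fit on its card. Headers and DC codes are easy to bound. The AC codes are harder, because one codeword may cover many coefficients and because the coefficients of a block cannot be chosen independently.

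The closest earlier work is that of Horie [2], and we know of no later improvement of it. He enclosed the DCT configurations in a ball, lowered each quantization factor to a power of 2, and compared every configuration with a fixed reference. His Theorem 2 gives a limit $\Lambda$ for scaled versions of the example quantization tables, with truncation as the quantizer. At the finest scale he obtained 1134 luminance and 1071 chrominance bits, and he exhibited a block with 999 and 936 bits. He left open how to avoid the power-of-2 restriction.

In this work we remove that restriction and find the exact maximum over the smallest centered ball containing all AC configurations (Theorem 1). Short certificates (Theorem 2) evaluate this maximum at Horie's scale factors for the truncating quantizer (Theorem 4). For the unscaled tables, the limits fall from 429 and 349 bits to 335 and 271 bits.

At the finest scale Horie's numbers are attained inside the ball, so the total energy alone cannot lower them. We show that a block using almost all of the energy has pixels close to black or white, and that such a block must waste energy at certain frequencies. This gives smaller limits, valid for all quantization tables at once (Theorem 3).

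The ball and the reduction to smallest amplitudes are taken from [2]. Dynamic programming over zero runs with a Lagrange multiplier is known from the rate-distortion optimization of a given image [3], [4], and multiplier bounds for discrete problems go back to Everett [5]. Here these tools are applied to the worst case over all blocks.

## II. JPEG BASELINE CODING AND THE ENERGY OF THE AC COEFFICIENTS

Let $P_{xy}\in[0,255]$, $x,y=0,\dots,7$, be the pixels of a block. The DCT matrix $K_{xu}=\frac12C(u)\cos\frac{(2x+1)u\pi}{16}$, with $C(0)=1/\sqrt2$ and $C(u)=1$ otherwise, is orthogonal. The AC coefficients are

$$F_{uv}=\sum_{x,y}K_{xu}P_{xy}K_{yv},\qquad (u,v)\ne(0,0).$$

They are unaffected by a level shift of the pixels. We write $F(k)$, $k=1,\dots,63$, for these coefficients in zigzag order, and $Q(k)\ge1$ for their integer quantization factors.

The quotient $F(k)/Q(k)$ is either truncated toward zero, as in [2], or rounded to the nearest integer with ties away from zero. The *size* $s_k$ is the number of binary digits in the magnitude of the result, and is 0 if the result is zero. The smallest amplitude of size $s\ge1$ is

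$$t_k(s)=Q(k)\,\tau(s),\qquad \tau(s)=\begin{cases}2^{s-1}&\text{(truncation)},\\ 2^{s-1}-\frac12&\text{(rounding)}.\end{cases}\tag{1}$$

We put $t_k(0)=\tau(0)=0$. The *energy* of a size sequence is $\sum_k t_k(s_k)^2$.

A coefficient of size $s\ge1$ preceded by exactly $r$ zeros forms a *symbol* $(r,s)$. Its length $len(r,s)$ includes the amplitude bits and any extension codes for runs of 16 zeros. A final run of zeros is coded by EOB, which takes 4 bits for luminance and 2 for chrominance. Throughout, the DCT is exact, the Huffman tables are those of annex K of [1], and bits are counted before byte stuffing.

Table I: Code-lengths $len(r,s)$ for $r=0,1,\dots,6$

| Size | Luminance | Chrominance |
|---|---|---|
| 1 | 3 5 6 7 7 8 8 | 3 5 6 6 7 7 8 |
| 2 | 4 7 10 11 12 13 14 | 5 8 10 10 11 12 13 |
| 3 | 6 10 13 15 19 19 19 | 7 11 13 13 19 19 19 |
| 4 | 8 13 16 20 20 20 20 | 9 13 16 16 20 20 20 |
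| 5 | 10 16 21 21 21 21 21 | 10 16 20 21 21 21 21 |
| 6 | 13 22 22 22 22 22 22 | 12 18 22 22 22 22 22 |
| 7 | 15 23 23 23 23 23 23 | 14 23 23 23 23 23 23 |
| 8 | 18 24 24 24 24 24 24 | 17 24 24 24 24 24 24 |
| 9 | 25 25 25 25 25 25 25 | 19 25 25 25 25 25 25 |
| 10 | 26 26 26 26 26 26 26 | 22 26 26 26 26 26 26 |

All Huffman codewords have between 2 and 16 bits, and the extension code has at most 11. Hence, for every $r$,

$$len(r,s)-len(0,s)\le14+11\lfloor r/16\rfloor.\tag{2}$$

Put

$$p_{xy}=P_{xy}/255,\qquad V=\sum_{x,y}p_{xy}(1-p_{xy})\ge0,\qquad E=1020^2=1040400.$$

The quantity $V$ vanishes exactly when every pixel is black or white. The following is the classical variance bound for bounded variables (see [6]), with its remainder retained.

**Proposition 1.** *Every block satisfies*

$$\sum_{k=1}^{63}F(k)^2+255^2\,V\le E.\tag{3}$$

*Proof.* Shift the pixels by 127.5. By orthogonality, $\sum_kF(k)^2\le\sum_{x,y}(P_{xy}-127.5)^2$. Each of the 64 terms on the right equals $127.5^2-255^2p_{xy}(1-p_{xy})$. ∎

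Thus the AC coefficients lie in the ball $\sum_kF(k)^2\le E$, which we call the *Ball*, and all sizes are at most 10. The radius cannot be reduced, as a block with 32 black and 32 white pixels shows.

## III. GENERAL STRATEGY

Let $\Lambda^*$ be the largest code-length of a size sequence with energy at most $E$. To calculate it, set $D(0,0)=0$ and $D(0,\ell)=\infty$ for integers $\ell\ne0$. For $k=1,\dots,63$ define

$$D(k,\ell)=\min_{0\le r<k,\ 1\le s\le10}\Big\{D\big(k-r-1,\ \ell-len(r,s)\big)+t_k(s)^2\Big\}.\tag{4}$$

Only $0\le\ell\le63\times26$ can give finite values.

**Theorem 1.** *For any quantization table and either quantizer, $\Lambda^*$ is the maximum AC code-length on the Ball, and hence an upper limit for all blocks. It equals*

$$\Lambda^*=\max\{\ell+e_k:\ 0\le k\le63,\ D(k,\ell)\le E\},\tag{5}$$

*where $e_{63}=0$ and $e_k=len(EOB)$ for $k<63$. For truncation and the tables treated in [2], $\Lambda^*\le\Lambda$.*

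*Proof.* A point of the Ball has $|F(k)|\ge t_k(s_k)$, so its size sequence has energy at most $E$. Conversely, every such sequence is realized in the Ball by $F(k)=t_k(s_k)$.

Removing the last symbol and using induction on $k$ shows that $D(k,\ell)$ is the least energy of a sequence $s_1,\dots,s_k$ with $s_k>0$ whose symbols take $\ell$ bits. Classifying full sequences by their last nonzero position gives (5).

Finally, let $Q_2(k)$ be the largest power of 2 not exceeding $Q(k)$. Theorem 2 of [2] states that $\Lambda$ bounds the code-length of every size sequence with $\sum_{s_k>0}Q_2(k)^24^{s_k-1}<2^{20}$. Since $Q_2\le Q$ and $E<2^{20}$, this includes all sequences counted by $\Lambda^*$. ∎

The recursion is too long to follow by hand, so we also give a way to certify its result. Choose a price $\mu>0$, measured in energy per bit, and put

$$g_k=\max_{1\le s\le10}\big\{len(0,s)-t_k(s)^2/\mu\big\}.$$

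Let $\sigma_k$ be the smallest maximizing size. We call $(\sigma_k)$ the *reference sequence*, and denote its code-length by $L_0$ and its energy by $E_0$. Zero runs may do better than the reference. We measure this by the *gain*

$$\gamma(k,r)=\max_{1\le s\le10}\big\{len(r,s)-t_k(s)^2/\mu\big\}-\sum_{j=k-r}^{k}g_j.\tag{6}$$

**Theorem 2.** *Suppose that charges $w_1,\dots,w_{63}\ge0$ satisfy*

$$\gamma(k,r)\le\sum_{j=k-r}^kw_j\quad(1\le r<k\le63),\tag{7}$$

$$len(EOB)\le\sum_{j=k}^{63}(g_j+w_j)\quad(1\le k\le63).\tag{8}$$

*Then*

$$\Lambda^*\le L_0+\frac{E-E_0}{\mu}+\sum_kw_k.\tag{9}$$

*Proof.* Every symbol $(r,s)$ ending at position $k$ satisfies

$$len(r,s)-t_k(s)^2/\mu\le\sum_{j=k-r}^k(g_j+w_j).\tag{10}$$

For $r=0$ this follows from the definition of $g_k$, and for $r\ge1$ it follows from (7). The symbols of a sequence, together with its EOB run if there is one, partition the 63 positions. Adding (10) and (8) over this partition bounds the code-length by $E/\mu+\sum_k(g_k+w_k)$. Since $\sum_kg_k=L_0-E_0/\mu$, this is (9). ∎

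Any slack in an inequality (10) used by a sequence may be subtracted from (9) for that sequence.

## IV. DETAILED STRATEGY FOR PASSING BELOW THE BALL LIMIT

When all $Q(k)=1$, the point with every $F(k)=128$ lies in the Ball. It has $63\times18=1134$ luminance and $63\times17=1071$ chrominance bits. To exclude this point and those with nearly the same sizes, we use the term $V$ in (3).

Consider the four disjoint *pairs*

$$(F_{20},F_{60}),\quad(F_{24},F_{64}),\quad(F_{02},F_{06}),\quad(F_{42},F_{46}).$$

For a pair $(F,F')$ put

$$\Phi=F^2+F'^2+255^2V/3,\qquad U=255^2/32=2032.03125.$$

By (3), the values $\Phi$ of any three pairs and the squares of the other 57 coefficients add up to at most $E$.

**Proposition 2.** *Every pair of every block has the following properties.*

*(a) If both amplitudes are at least 127.5, then $\Phi\ge20U$.*

*(b) If $V\le0.127$ and both amplitudes are at least 63.5, then $\Phi\ge5U$. If in addition one of them is at least 127.5, then $\Phi\ge13U$.*

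*Proof.* By transposition it suffices to treat $(F_{2v},F_{6v})$ with $v\in\{0,4\}$. Then $K_{yv}=\pm1/\sqrt8$ for all $y$. Write $c=\cos\frac\pi8=0.92387\ldots$ and $d=\sin\frac\pi8=0.38268\ldots$. Columns 2 and 6 of $K$ are

$$\tfrac12(c,d,-d,-c,-c,-d,d,c),\qquad\tfrac12(d,-c,c,-d,-d,c,-c,d).$$

Let $R_x=\sqrt8\sum_yK_{yv}p_{xy}$, and put

$$A=R_0-R_3-R_4+R_7,\qquad B=-R_1+R_2+R_5-R_6.$$

Then

$$F_{2v}=\sqrt U\,(cA-dB),\qquad F_{6v}=\sqrt U\,(dA+cB).\tag{11}$$

For real $z$ let $\psi(z)=\delta(1-\delta)$, where $\delta$ is the distance from $z$ to the nearest integer. This distance is even and subadditive, and $\delta(1-\delta)$ is increasing and concave on $[0,\frac12]$ and vanishes at 0. So $\psi$ is even and subadditive. Also $\psi(p)=p(1-p)$ on $[0,1]$. Since $A$ and $B$ are signed sums of the $p_{xy}$ over disjoint sets of pixels, we get $\psi(A)+\psi(B)\le V$. Therefore

$$\Phi/U\ge A^2+B^2+\tfrac{32}3\big(\psi(A)+\psi(B)\big).\tag{12}$$

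In both parts we may assume $A^2+B^2<20$, so that $|A|,|B|<4.48$.

(a) Quarter turns of $(A,B)$ preserve the right side of (12) and carry (11) through all four sign combinations. We may thus assume

$$cA-dB\ge2.82,\qquad dA+cB\ge2.82.\tag{13}$$

It follows that $A\ge2.82(c+d)>3.68$ and $B\ge(2.82-4.48d)/c>1.19$. We must show $a+b\ge0$, where

$$a=A^2-16+\tfrac{32}3\psi(A),\qquad b=B^2-4+\tfrac{32}3\psi(B).$$

Clearly $a\ge0$ if $A\ge4$, and $b\ge0$ if $B\ge2$. In the remaining ranges,

$$a=\frac{\alpha(8-29\alpha)}3\quad\text{for }A=4-\alpha,\ 0<\alpha<0.32,$$

$$b=\frac{\beta(20-29\beta)}3\quad\text{for }B=2-\beta,\ 0<\beta<0.81.$$

Hence $a>-0.14$ and $b>-1$ in all cases.

If $a<0$, then $\alpha>8/29$ and $A<3.725$. Now (13) gives $1.5<B<1.63$, so $b>0.9$. If $b<0$, then $\beta>20/29$ and $B<1.311$. Now (13) gives $A>4.2$, so $a>1.6$. Thus $a+b\ge0$.

(b) Let $m,n$ be integers nearest to $A,B$, at distances $\alpha,\beta$. From $\psi(A)+\psi(B)\le0.127$ we get $\alpha,\beta<0.15$. So $\psi(A)\ge0.85\alpha$ and $\psi(B)\ge0.85\beta$, whence $\alpha+\beta<0.15$. Since $|m|\le4$,

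$$A^2+\tfrac{32}3\psi(A)\ge m^2-8\alpha+9\alpha\ge m^2,$$

and likewise for $B$. Thus $\Phi/U\ge m^2+n^2$.

Replacing $(A,B)$ by $(m,n)$ changes each bracket in (11) by less than 0.14. Hence $|cm-dn|$ and $|dm+cn|$ both exceed 1.26, and $m^2+n^2>3$. For $m^2+n^2=4$ these two numbers are about 1.85 and 0.77, in some order. So $m^2+n^2\ge5$.

Under the additional hypothesis one of the two numbers exceeds 2.68, so $m^2+n^2>8$. For $m^2+n^2=9$ they are about $\{2.77,1.15\}$. For $m^2+n^2=10$ they are about $\{3.15,0.22\}$ or $\{2.39,2.07\}$. None of these is admissible, and the next sum of two squares is 13. ∎

**Theorem 3.** *For every block and every quantization table, the AC code-length under truncation is at most 1128 bits for luminance and 1065 bits for chrominance. Under rounding it is at most 1131 and 1068 bits, respectively.*

*Proof.* By Table I and (2), $len(r,s)\le len(0,s)+9r$. Also $len(EOB)\le9$. So the code-length is at most $\sum_kh(s_k)$, where $h(0)=9$ and $h(s)=len(0,s)$ otherwise.

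Compare this sum with $63h(8)$, which is 1134 or 1071. For both Huffman tables, a position of size 7 loses 3 bits, one of size 6 loses 5, and a smaller one loses at least 7. Sizes 9 and 10 gain at most 7 and 8 bits. Let $L$ be the total loss, and let $n_9,n_{10}$ count the positions of sizes 9 and 10.

Since $Q(k)\ge1$, we have $|F(k)|\ge\tau(s_k)$. Call

$$S=E-\sum_k\tau(s_k)^2$$

the *reserve*. By (3), $S\ge255^2V\ge0$. The *surplus* of a pair with sizes $s,s'$ is $\Phi-\tau(s)^2-\tau(s')^2$. The surpluses of any three pairs add up to at most $S$. For either quantizer, Proposition 2 gives the following lower bounds.

| Sizes in the pair | Surplus is at least | Condition |
|---|---|---|
| 8, 8 | $20U-32768>7872$ | none |
| 8, 7 | $13U-20480>5936$ | $V\le0.127$ |
| 7, 7 | $5U-8192>1968$ | $V\le0.127$ |

*Truncation.* Suppose that the code-length is at least $63h(8)-5$. Then $L\le7n_9+8n_{10}+5$.

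If all sizes are 8, the reserve is 8208. In units of 4096, sizes 9 and 10 consume an additional 12 and 60 units. Size 7 saves 3 units, size 6 saves 3.75, and a smaller size saves at most 4. No position saves more units than it loses bits, so

$$12n_9+60n_{10}-2.01\le L\le7n_9+8n_{10}+5.$$

This forces $n_{10}=0$ and $n_9\le1$.

If $n_9=0$, then $L\le5$. At most one position has a size other than 8, and that size is 6 or 7. Hence $S\le8208+15360=23568$. But three pairs have sizes 8, 8, and their surpluses add up to more than $3\times7872=23616$. This is a contradiction.

If $n_9=1$, then $L\le12$, and at least 9.99 units must be saved. Two positions save at most 8 units, and three positions with total loss at most 12 save at most 9.75. So exactly four positions have a size below 8, and all four have size 7. Then $S=8208$, and $V\le8208/255^2<0.127$. Take three pairs that avoid the position of size 9. At most two of them have sizes 7, 7, so their surpluses add up to more than $5936+2\times1968=9872$. This is again a contradiction.

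*Rounding.* Suppose that the code-length is at least $63h(8)-2$. Then $L\le7n_9+8n_{10}+2$.

If all sizes are 8, the reserve is 16256.25. Sizes 9 and 10 consume an additional 49024 and 245376. Size 7 saves 12224, and any smaller size saves at most 16256.25. So at most 4075 is saved per lost bit, and

$$49024n_9+245376n_{10}-16256.25\le4075(7n_9+8n_{10}+2).$$

Again $n_{10}=0$ and $n_9\le1$.

If $n_9=0$, all sizes are 8 and $S=16256.25<3\times7872$, a contradiction. If $n_9=1$, then $L\le9$, and at least 32767.75 must be saved. Two positions cannot do this, so exactly three positions have a size below 8, all of size 7. Then $S=3904.25$ and $V<0.127$. Three pairs avoiding the position of size 9 have total surplus above $3\times1968>S$, a contradiction. ∎

## V. CALCULATION AND RESULTS

As in [2], we now use truncation and the scaled tables $Q(k)=\max(\lfloor SF\cdot Q_0(k)\rfloor,1)$. The example factors $Q_0(1),\dots,Q_0(63)$ of [1] are as follows.

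*Luminance:* 11, 12, 14, 12, 10, 16, 14, 13, 14, 18; 17, 16, 19, 24, 40, 26, 24, 22, 22, 24; 49, 35, 37, 29, 40, 58, 51, 61, 60, 57; 51, 56, 55, 64, 72, 92, 78, 64, 68, 87; 69, 55, 56, 80, 109, 81, 87, 95, 98, 103; 104, 103, 62, 77, 113, 121, 112, 100, 120, 92; 101, 103, 99.

*Chrominance:* 18, 18, 24, 21, 24, 47, 26, 26, 47, 99; 66, 56, 66, followed by fifty factors 99.

Table II: Upper limits of AC code-lengths in bits (truncation)

| Scale factor | 1/64 | 1/16 | 1/8 | 1/6 | 1/4 | 1/2 | 1 |
|---|---|---|---|---|---|---|---|
| Luminance, [2] | 1134 | 956 | 812 | 715 | 654 | 517 | 429 |
| **Luminance, new** | **1128** | **904** | **747** | **675** | **584** | **443** | **335** |
| Chrominance, [2] | 1071 | 797 | 670 | 603 | 593 | 468 | 349 |
| **Chrominance, new** | **1065** | **720** | **625** | **594** | **507** | **383** | **271** |

**Theorem 4.** *Under truncation, the new entries of Table II are upper limits for all blocks. For the six scale factors from 1/16 to 1 they equal $\Lambda^*$. For $SF=1/64$ they are smaller than $\Lambda^*$.*

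*Proof.* For $SF=1/64$ all factors are 1, and Section IV proves the claim. The other twelve cases are treated in four steps. We write Y for luminance and C for chrominance.

**1. Prices and charges.** We apply Theorem 2 with the data of Table III. An entry $k{:}n$ means $w_k=n/100$, and unlisted charges are zero.

The reference sequence is easy to read off. For $s=1,\dots,9$ put $\theta_s=3\cdot4^{s-1}/(len(0,s+1)-len(0,s))$. These numbers increase with $s$ for both Huffman tables. Hence $\sigma_k>s$ exactly when $\theta_sQ(k)^2<\mu$.

Table III: Certificates (last column rounded up)

| Case | $\mu$ | $L_0$ | $E_0$ | Charges | Bound (9) |
|---|---|---|---|---|---|
| Y 1/16 | 49152/7 | 888 | 930816 | 46:32, 53:32, 60:79 | 905.04 |
| Y 1/8 | 7000 | 710 | 779648 | 22:32, 42:40 | 747.98 |
| Y 1/6 | 9216 | 671 | 1005312 | 22:78 | 675.59 |
| Y 1/4 | 12500 | 581 | 1026704 | 16:105, 22:81, 24:65, 60:13 | 584.74 |
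| Y 1/2 | 12000 | 439 | 1062104 | 4:5, 7:23, 37:71, 41:47, 46:98, 48:26, 49:8, 50:12, 51:5, 52:26, 53:61, 56:5, 57:20, 58:50, 60:109, 62:24, 63:81 | 443.91 |
| Y 1 | 15000 | 323 | 1033041 | 16:55, 22:57, 27:82, 29:12, 30:25, 31:54, 33:42, 35:6, 37:64, 38:44, 41:74, 42:62, 46:91, 49:19, 52:31, 53:221, 57:32, 58:50, 60:44, 61:5, 63:166 | 335.86 |
| C 1/16 | 13824 | 693 | 659456 | none | 720.56 |
| C 1/8 | 24576 | 622 | 948224 | none | 625.76 |
| C 1/6 | 13824 | 590 | 974528 | none | 594.77 |
| C 1/4 | 13824 | 478 | 626048 | none | 507.98 |
| C 1/2 | 14406 | 357 | 661740 | none | 383.29 |
| C 1 | 9801 | 231 | 653507 | 11:100 | 271.48 |

**2. Conditions (7) and (8).** In all twelve cases every $g_k\ge2$. So (8) needs checking only at $k=63$. There $g_{63}\ge len(EOB)$, except in the cases Y 1/2 and Y 1. Their deficits, $0.8003\ldots$ and $1.6534$, are covered by $w_{63}$.

By (2), $\gamma(k,r)\le14+11\lfloor r/16\rfloor-2r\le0$ for $r\ge7$. For $r\le6$ we evaluate (6) from Table I. In the ten cases other than Y 1/2 and Y 1, the only positive gains are $\gamma(k,1)$ at the charged positions, and $w_k$ is this gain rounded up. Table IV lists all positive gains in the two remaining cases. Each is at most $w_{k-r}+\dots+w_k$.

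For example, in the case Y 1 the factors at positions 49 to 53 are 98, 103, 104, 103, 62. Here

$$\gamma(53,4)=\Big(19-\frac{16\cdot62^2}{15000}\Big)-\Big(16-\frac{98^2+103^2+104^2+103^2+4\cdot62^2}{15000}\Big)=2.7006\ldots,$$

and the charges on these positions add up to 2.71.

Table IV: Positive gains, written $k{:}\lceil100\,\gamma(k,r)\rceil$

| Case | $r$ | Gains |
|---|---|---|
| Y 1/2 | 1 | 4:5, 7:23, 8:5, 37:71, 38:3, 41:47, 46:98, 47:14, 48:26, 49:34, 50:20, 51:17, 52:31, 53:87, 56:5, 57:20, 58:55, 60:109, 61:21, 62:24, 63:47 |
| Y 1/2 | 2 | 46:11, 47:11, 52:17, 53:77, 57:25, 58:75, 60:92, 61:41, 63:30 |
| Y 1/2 | 4 | 53:44, 60:117, 61:29, 63:21 |
| Y 1 | 1 | 16:55, 22:57, 27:82, 29:12, 30:37, 31:79, 32:19, 33:42, 35:6, 37:35, 38:41, 39:10, 41:51, 42:85, 43:30, 46:48, 53:71, 60:27 |
| Y 1 | 2 | 30:36, 31:75, 32:6, 33:11, 37:70, 38:97, 39:50, 41:74, 42:136, 43:57, 46:91, 47:72, 48:14, 49:19, 50:13, 51:19, 52:31, 53:143, 54:55, 57:32, 58:82, 60:94, 61:49, 62:13, 63:43 |
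| Y 1 | 3 | 38:4, 42:59, 43:8, 53:107 |
| Y 1 | 4 | 31:44, 32:1, 38:114, 39:71, 41:43, 42:168, 43:131, 53:271, 54:24 |

Code-lengths are integers, so (9) gives the stated upper limit in every case except Y 1/16.

**3. The case Y 1/16.** A sequence of length 905 could use only symbols whose slack in (10) is at most 0.04. These are:

- $(0,\sigma_k)$ at an uncharged position;
- $(0,9)$ at a position with $Q(k)=1$, where $\sigma_k=8$;
- $(1,6)$ ending at position 46, 53 or 60.

Every other symbol, and EOB, has slack above 0.15. The smallest such slack belongs to $(1,6)$ ending at position 58.

All three symbols of the third kind must occur, since nothing else on the list covers the charged positions. Each is one bit shorter than the two reference symbols it replaces. Each symbol of the second kind adds 7 bits. The length is therefore $885+7n$ for an integer $n$, which cannot be 905. Hence $\Lambda^*\le904$.

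**4. Attainment.** Modify the reference sequence as in Table V. By Table I, the resulting sequences have exactly the lengths in Table II, and their energies are at most $E=1040400$. ∎

Table V: Sequences attaining $\Lambda^*$

| Case | Positions set to zero | Size raised by 1 | Size lowered by 1 | Energy |
|---|---|---|---|---|
| Y 1/16 | 45, 52, 59 | 1–3 | 15 | 1035008 |
| Y 1/8 | 41 | 1–5, 42 | | 1036672 |
| Y 1/6 | 21 | 15, 28 | | 1035776 |
| Y 1/4 | 15, 21, 23 | 22, 24 | 40 | 1036768 |
| Y 1/2 | 3, 36, 40, 45, 48, 52, 56, 57, 59, 61, 63 | 49, 58, 60, 62 | | 1035076 |
| Y 1 | 15, 21, 26, 30, 34–37, 40, 41, 44, 45, 49–52, 56, 57, 59, 60, 63 | 16, 27, 31, 38, 42, 46, 53, 58, 61 | 20 | 1039165 |
| C 1/16 | | 6, 14–25 | | 1040384 |
| C 1/8 | | 11, 14 | | 1025024 |
| C 1/6 | | 1, 2 | | 1029824 |
| C 1/4 | | 6, 14–27 | | 1036352 |
| C 1/2 | | 14–26 | | 1036296 |
| C 1 | 10 and 14, 16, …, 52 | 15, 17, …, 53 | | 1035746 |

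## VI. DISCUSSION

The block of Table VI shows how close Theorem 3 comes to the maximum code-length.

Table VI: A pixel block (left) and the integer parts of its AC amplitudes $|F_{uv}|$ (right)

```
255   0   0 255   4  17   8   6        - 135  64  90 128  72 155 207
255 254   0 255   0 243 244   0       73 128 129 128  66 128 131 128
 87 253  15 242 255   0   2   0      155 100 128 133  64 128 128  48
  0 242 255 255  15   0 255 255      135 128  64 128 138 128 104 139
254 255   0 246 255   2   0 244      128 136 155 202 128  68  64  93
  0   2   5 255   0 255   0 170      205 139  68 128  92 128  48 128
  4   0  10   0   2   4 255  17       64  67 128  43 155 130 128  68
255 249 255   1  15   4   0 255       90 128  39 128 205 128 129 128
```

With all $Q(k)=1$ and either quantizer, 41 coefficients have size 8, 18 have size 7, and 4 have size 6. Every amplitude is more than 0.3 away from the nearest size threshold. The block takes $41\cdot18+18\cdot15+4\cdot13=1060$ luminance bits and $41\cdot17+18\cdot14+4\cdot12=997$ chrominance bits. For truncation at $SF=1/64$, the maximum code-lengths $M_Y$ and $M_C$ over all pixel blocks therefore satisfy

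$$1060\le M_Y\le1128,\qquad997\le M_C\le1065.$$

Each interval has width 68 bits, against 135 bits in [2]. The upper limits exceed the maxima by less than 6.5% and 6.9%. With rounding, the corresponding intervals are $[1060,1131]$ and $[997,1068]$.

The exact maximum over pixel blocks remains unknown. The sequences of Table V are points of the Ball, and we do not claim that they arise from pixel blocks. They show that any further reduction of those twelve limits must use more than the total AC energy, as Proposition 2 does. Those twelve values refer to truncation. The values for rounding, or for any other quantization table, are obtained by inserting the appropriate thresholds (1) into (4) and (5).
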